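\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\DeclareMathOperator{\Dom}{dom}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\Lm}{\mathcal{L}}
\newcommand{\Sh}{F_{\text{halt}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Pigeonhole Proof of Tadaki's Theorem on the\\
Algorithmic Dimensions of Computable Self-Similar Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the following theorem of Tadaki.
If $F$ is the invariant set of finitely many computable contracting
similarities on $\R^N$ satisfying the open set condition, and $D$ is their
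similarity dimension, then $F$ has Hausdorff dimension $D$, every point of
$F$ is $D/N$-compressible, and some point of $F$ is Chaitin $D/N$-random.
Both lower bounds come from one pigeonhole argument on the images of the
open set.
The proof uses no randomness test, no measure carried by $F$, and no count
of neighboring pieces of $F$.
The Moran--Hutchinson dimension formula is proved along the way.
The same idea shows that Tadaki's halting self-similar set has Hausdorff
dimension one.
\end{abstract}

\textbf{Key words\/}:
Kolmogorov complexity, partial randomness, Hausdorff dimension,
self-similar set, open set condition, pigeonhole principle.

\medskip
\textbf{2020 Mathematics Subject Classification\/}:
Primary 68Q30; Secondary 03D32, 28A78, 28A80.

\section{Introduction}

The randomness of a point $x$ of $\R^N$ can be graded by the growth of
$H(x_n)$, the length of a shortest self-delimiting program for its first
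$n$ bits.
In \cite{Tadaki}, six algorithmic dimensions of a subset of $\R^N$ are
defined on this basis.
The main theorem about them, Theorem 4.3 in \cite{Tadaki}, says that all six
equal the Hausdorff dimension $D$ for a computable self-similar set $F$ with
the open set condition.
This is more than a statement about compression rates, since it requires a
point of $F$ at which $H(x_n)-Dn/N$ tends to infinity.
In this paper we prove the whole theorem from the definitions.

The proof in \cite{Tadaki} has three parts.
First, the theorem of Moran \cite{Moran} and Hutchinson \cite{Hutchinson}
is quoted, which gives $\Hm^D(F)>0$.
Second, Chaitin randomness of degree $D/N$ is characterized by Solovay
tests, so that it holds $\Hm^D$-almost everywhere.
Third, the dyadic cubes near $F$ are enumerated and counted by means of
box-counting dimension.

Shorter ways to pass from positive Hausdorff measure to points of high
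complexity are known; see \cite{Staiger}, \cite{CST}, and \cite{Reimann}
for sequences, and Lemma 3.4 in \cite{Miyabe} for a direct use of Kraft's
inequality in $\R^N$.
They leave the first part in place.
The standard proof of that part (Section 9.2 in \cite{Falconer}) constructs
a measure on $F$, cuts the tree of pieces of $F$ at each scale, bounds the
number of pieces in the cut which can meet one ball, and applies the mass
distribution principle.
On the other hand, \cite{LM08} determines the upper and lower compression
rates of every point of $F$ from its address, and the dimension formula
follows by relativization and a correspondence principle
(Section 3.3 in \cite{LM20}).
Compression rates, however, do not decide whether $H(x_n)-Dn/N$ tends to
infinity.

We put the mass on the sets to be avoided instead of on $F$.
Each image of the open set contains disjoint smaller images, and one of them
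receives at most its proportionate share of the mass.
Passing to that image again and again, we arrive at a point of $F$.
If the mass comes from a cover of $F$, this point shows that
$\Hm^D(F)>0$.
If the mass comes from short programs, this point is Chaitin $D/N$-random.
Thus one argument, which follows a single branch of the tree, replaces the
first two parts.
The third part is replaced by counting the rearrangements of one word.

The individual devices are old.
The choice of a light branch is the usual diagonalization against a
martingale or a supergale (see e.g., \cite{Lutz}).
Comparison of volumes already underlies \cite{Moran} and \cite{Hutchinson}.
Describing a word by its letter counts and its rank is enumerative coding
\cite{Cover}.
We also use du Bois-Reymond's observation that a convergent series of
positive terms stays convergent after multiplication by a suitable factor
tending to infinity.
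Our contribution is the proof of Theorem \ref{descent}, in which the
diagonalization is carried out on the images of the open set, and the
reduction of the main theorem to it.
We are not aware of an earlier proof of this form.

Section 2 fixes the notation.
Section 3 states and proves the main theorem.
Section 4, which is not needed for that proof, applies the same idea to the
halting self-similar set.

\section{Preliminary definitions}

Our notation follows \cite{Tadaki}.
We write $X$ for the set of finite binary sequences, $\abs{s}$ for the
length of a sequence $s$, and $\alpha_n$ for the first $n$ bits of an
infinite binary sequence $\alpha$.
Logarithms are to base two.
Fix an optimal self-delimiting computer $U$ as in \cite{Chaitin}, and let
$H(s)$ be the least $\abs{p}$ with $U(p)=s$.

We need only two facts about $H$.
Since $\Dom U$ is prefix-free,
\begin{equation}\label{eq:kraft}
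  \sum_{s\in X}2^{-H(s)}\le 1.
\end{equation}
Also, for any fixed partial recursive function $\Phi\colon\N^l\to X$,
\begin{equation}\label{eq:code}
  H(\Phi(t_1,\dots,t_l))\le
  \sum_{i=1}^l\bigl(\log(t_i+2)+2\log\log(t_i+2)\bigr)+O(1)
\end{equation}
on the domain of $\Phi$.
To see this, write each $t_i$ in binary, preceded by a self-delimiting code
for its number of digits.

For $x\in\R^N$, expand the fractional part of each coordinate in base two
with infinitely many zeros, and interleave the $N$ expansions digit by
digit.
We identify $x$ with the resulting sequence, whose first $n$ bits are
denoted by $x_n$.

\begin{definition}[degrees of randomness]
  A sequence $\alpha$ is
  \emph{Chaitin $d$-random} if $H(\alpha_n)-dn\to\infty$,
  \emph{weakly Chaitin $d$-random} if $H(\alpha_n)-dn$ is bounded below,
  \emph{semi $d$-random} if $\liminf_n H(\alpha_n)/n\ge d$, and
  \emph{$d$-compressible} if $\limsup_n H(\alpha_n)/n\le d$.
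\end{definition}

\begin{definition}[algorithmic dimensions]
  Let $F\subset\R^N$ be non-empty.
  We write $\dim_{A1}F=D$ if all points of $F$ are $D/N$-compressible and
  some point of $F$ is Chaitin $D/N$-random.
  Replacing ``Chaitin'' by ``weakly Chaitin'' and by ``semi'' defines
  $\dim_{A2}F$ and $\dim_{A3}F$.
  For $\dim_{A4}F$, the second requirement is that $F$ contain a Chaitin
  $d$-random point for each $d<D/N$.
  The lower and upper algorithmic dimensions are the suprema over $x\in F$
  of $\liminf_n NH(x_n)/n$ and $\limsup_n NH(x_n)/n$.
\end{definition}

If $\dim_{A1}F=D$, then the Chaitin $D/N$-random point serves as a witness
in each of the other definitions, so all six dimensions equal $D$.

\begin{definition}[Hausdorff dimension]
  Let $\abs{E}$ be the diameter of $E\subset\R^N$.
  A $\delta$-cover of $F$ is a countable cover $\{E_j\}$ with
  $0<\abs{E_j}\le\delta$.
  The infimum of $\sum_j\abs{E_j}^D$ over all $\delta$-covers tends to a
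  limit $\Hm^D(F)$ as $\delta\to0$, and
  $\dim_HF=\inf\{D\ge0\mid\Hm^D(F)=0\}$.
\end{definition}

Thus $\Hm^D(F)>0$ implies $\dim_HF\ge D$, and $\Hm^D(F)<\infty$ implies
$\dim_HF\le D$.
Lebesgue measure on $\R^N$ is denoted by $\Lm$.

\begin{definition}[self-similar sets]
  A \emph{similarity} with ratio $c\in(0,1)$ is a map $\R^N\to\R^N$ which
  multiplies all distances by $c$.
  It has the form $x\mapsto Mx+v$, and it is \emph{computable} if the
  entries of $M$ and $v$ are computable real numbers.
  The \emph{invariant set} of similarities $S_1,\dots,S_m$ is the non-empty
  compact set $F$ with $F=\bigcup_iS_i(F)$.
  The \emph{open set condition} asks for a non-empty bounded open set $V$
  such that $S_1(V),\dots,S_m(V)$ are pairwise disjoint subsets of $V$.
\end{definition}

\section{Algorithmic dimensions of self-similar sets}

\begin{theorem}\label{main}
  Let $S_1,\dots,S_m$ be similarities on $\R^N$ with ratios
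  $c_1,\dots,c_m$ which satisfy the open set condition.
  Let $F$ be their invariant set, and define $D$ by $\sum_ic_i^D=1$.
  \begin{enumerate}
    \item[(a)] $\dim_HF=D$.
    \item[(b)] Some point of $F$ is Chaitin $D/N$-random.
    \item[(c)] If $S_1,\dots,S_m$ are computable, then
      $H(x_n)\le Dn/N+O(\log n)$ uniformly in $x\in F$.
  \end{enumerate}
  Hence, if $S_1,\dots,S_m$ are computable, then $\dim_{A1}F$ and the other
  five algorithmic dimensions of $F$ exist and equal $\dim_HF=D$.
\end{theorem}

The last sentence is Theorem 4.3 in \cite{Tadaki}.
We keep the assumptions of the first two sentences of Theorem \ref{main}
throughout this section.

\subsection{The pigeonhole argument}

For a word $w=i_1\dots i_k$ over $\{1,\dots,m\}$, put
$S_w=S_{i_1}\circ\dots\circ S_{i_k}$, $c_w=c_{i_1}\cdots c_{i_k}$, and
$V_w=S_w(V)$.
The empty word gives the identity map, with $c_w=1$.
Let $c=\min_ic_i$, and fix a ball $K\supset F\cup V\cup\{0\}$ of diameter
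$R>2\sqrt N$.

An infinite word is an \emph{address} of $x$ if $x\in S_w(F)$ for each of
its prefixes $w$.
Since $S_w(F)=\bigcup_iS_{wi}(F)$, every point of $F$ has an address, and by
compactness every infinite word is an address of a point of $F$.
Given an address of $x$ and $0<r<R$, let $w$ be its shortest prefix with
$Rc_w\le r$.
This prefix is non-empty, and $S_w(K)$ contains $x$ and has diameter $Rc_w$.
Therefore
\begin{equation}\label{eq:scale}
  cr/R<c_w\le r/R
  \qquad\text{and}\qquad
  \abs{y-x}\le r\ \text{ for all }y\in S_w(K).
\end{equation}

\begin{theorem}\label{descent}
  There is a constant $C>0$ with the following property.
  Let $\{E_j\}$ be a countable family of non-empty subsets of $\R^N$ with
  $\abs{E_j}\le r_j$, where $0<r_j<R$.
  Let $a_j\ge0$ and $A=\sum_ja_j<\infty$.
  Then there is $x\in F$ such that, for every $j$,
  \[
    x\in E_j\ \Longrightarrow\ a_j\le CA\,r_j^D.
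  \]
\end{theorem}

\begin{proof}
  Let $B_j$ be a closed ball of radius $2r_j$ centered at a point of $E_j$.
  Spread the mass $a_j$ uniformly over $B_j$, so that an open set $G$
  receives
  \[
    \nu(G)=\sum_ja_j\,\frac{\Lm(G\cap B_j)}{\Lm(B_j)}\le A.
  \]
  For any word $w$, the sets $V_{w1},\dots,V_{wm}$ are disjoint subsets of
  $V_w$, and so
  \[
    \sum_i\nu(V_{wi})\le\nu(V_w)=\sum_ic_i^D\,\nu(V_w).
  \]
  Hence $\nu(V_{wi})\le c_i^D\nu(V_w)$ for some $i$.
  Starting from the empty word and always appending such a letter, we obtain
  an infinite word all of whose prefixes satisfy $\nu(V_w)\le Ac_w^D$.
  Let $x\in F$ have this address.

  Suppose that $x\in E_j$, and take the prefix $w$ in \eqref{eq:scale} for
  $r=r_j$.
  Then $V_w\subset B_j$.
  With $\beta$ the volume of the unit ball,
  \[
    Ar_j^D\ \ge\ Ac_w^D\ \ge\ \nu(V_w)
    \ \ge\ a_j\,\frac{c_w^N\,\Lm(V)}{\beta\,(2r_j)^N}
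    \ \ge\ a_j\Bigl(\frac{c}{2R}\Bigr)^N\frac{\Lm(V)}{\beta}.
  \]
  Thus we may take $C=(2R/c)^N\beta/\Lm(V)$.
\end{proof}

\subsection{The proof of Theorem \ref{main}}

\begin{proof}[Proof of (a)]
  Let $\{E_j\}$ be a $1$-cover of $F$ with $A=\sum_j\abs{E_j}^D<\infty$.
  Apply Theorem \ref{descent} with $r_j=\abs{E_j}$ and $a_j=r_j^D$.
  The point $x$ lies in some $E_j$, so $1\le CA$.
  Hence $\Hm^D(F)\ge1/C$.

  Conversely, the balls $S_w(K)$ with $\abs{w}=k$ cover $F$, their
  diameters tend to zero uniformly as $k\to\infty$, and
  $\sum_{\abs{w}=k}(Rc_w)^D=R^D(\sum_ic_i^D)^k=R^D$.
  Hence $\Hm^D(F)\le R^D$.
\end{proof}

\begin{proof}[Proof of (b)]
  By \eqref{eq:kraft}, there are $n_1<n_2<\dotsb$ with
  $\sum_{\abs{s}\ge n_l}2^{-H(s)}\le2^{-l}$.
  Let $b(n)$ be the number of $l$ with $n_l\le n$.
  Then $b(n)\to\infty$ and $\sum_sb(\abs{s})2^{-H(s)}\le1$.

  Choose a finite set $Z\subset\Z^N$ with $F\subset Z+[0,1)^N$.
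  For $j=(z,s)\in Z\times X$, put
  \[
    E_j=\{\,y\in z+[0,1)^N\mid y_{\abs{s}}=s\,\},\qquad
    r_j=2\sqrt N\,2^{-\abs{s}/N},\qquad
    a_j=b(\abs{s})\,2^{-H(s)}.
  \]
  The set $E_j$ lies in a cube of side $2^{-\lfloor\abs{s}/N\rfloor}$, so
  $\abs{E_j}\le r_j<R$.
  Also $A\le\#Z$.
  The point $x$ given by Theorem \ref{descent} belongs to $E_{(z,x_n)}$ for
  some $z\in Z$ and all $n$.
  Therefore $b(n)2^{-H(x_n)}=O(2^{-Dn/N})$, and for $n\ge n_1$,
  \[
    H(x_n)-Dn/N\ \ge\ \log b(n)-O(1)\ \longrightarrow\ \infty.\qedhere
  \]
\end{proof}

\begin{proof}[Proof of (c)]
  Let $x\in F$, $n\ge2$, and $k=\lceil n/N\rceil$.
  Take the prefix $w$ of an address of $x$ given by \eqref{eq:scale} for
  $r=2^{-k}$.
  Then $\abs{x-S_w(0)}\le2^{-k}$ and $\log(1/c_w)=n/N+O(1)$.
  Since every $c_i$ is less than $1$, it follows that $\abs{w}=O(n)$.

  Every rearrangement $u$ of $w$ has $c_u=c_w$, while
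  $\sum_{\abs{u}=\abs{w}}c_u^D=1$.
  So $w$ has at most $c_w^{-D}$ distinct rearrangements.
  Thus $w$ can be computed from its $m$ letter counts, each $O(n)$, and its
  lexicographic rank $t\le c_w^{-D}$ among these rearrangements.

  The point $S_w(0)$ is obtained by additions and multiplications,
  prescribed by $w$, from finitely many fixed computable real numbers.
  Hence from $w$ and $k$ one can compute $z\in\Z^N$ which is within $1$ of
  $2^kS_w(0)$ in each coordinate.
  Taking integer parts coordinatewise, we have
  $\lfloor2^kx\rfloor=z+e$ with $e\in\{-2,\dots,2\}^N$.
  The coordinates of this vector modulo $2^k$ give the first $k$ digits of
  the fractional part of each coordinate of $x$, and so they give $x_n$.

  Consequently one algorithm, independent of $x$, computes $x_n$ from $n$,
  $e$, the letter counts, and $t$.
  Since $\log(t+2)\le Dn/N+O(1)$, inequality \eqref{eq:code} gives
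  $H(x_n)\le Dn/N+O(\log n)$.
\end{proof}

Parts (b) and (c) give $\dim_{A1}F=D$, which together with (a) completes the
proof of Theorem \ref{main}.

\begin{remark}
  The open set condition is used only in Theorem \ref{descent}, and the
  computability of the maps only to approximate $S_w(0)$.
  We never need to know that $D$ is computable, or to recognize which cubes
  lie near $F$.
\end{remark}

\section{The halting self-similar set}

Let $\Sh$ be the set of all real numbers $0.q_1q_2q_3\dotsc$ with each $q_k$
in $\Dom U$.
The following equalities are part of Theorem 5.1 in \cite{Tadaki}.
There the Hausdorff dimension is found from the generalized halting
probability and the Moran--Hutchinson theorem, and the algorithmic dimension
by a separate construction.
We borrow from that construction the use of programs for blocks of lengths
$1,2,3,\dotsc$, and obtain both values from one choice of a light branch.

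\begin{theorem}[Tadaki \cite{Tadaki}]
  $\dim_H\Sh=\dim_{A3}\Sh=1$.
\end{theorem}

\begin{proof}
  For $k\ge1$, let $P_k$ contain one shortest program for each binary
  sequence of length $k$.
  It is a prefix-free set of $2^k$ non-empty programs, of length at most
  $k+2\log k+O(1)$ by \eqref{eq:code}.

  Let $a_s\ge0$ $(s\in X)$ be weights with finite sum $A$, and let $\nu(u)$
  be the sum of $a_s$ over all $s$ having $u$ as a prefix.
  Since $\sum_{p\in P_k}\nu(up)\le\nu(u)$, we can choose $q_k\in P_k$
  successively so that $u_k=q_1\dots q_k$ satisfies
  $\nu(u_k)\le A2^{-k(k+1)/2}$ for all $k\ge0$.
  Put $\alpha=q_1q_2\dotsc$.
  If $\abs{u_k}\le n<\abs{u_{k+1}}$, then $a_{\alpha_n}\le\nu(u_k)$ and
  $n\le k(k+1)/2+O((k+1)\log(k+2))$.
  So for each $d\in(0,1)$ there is $C_d$, independent of the weights, with
  \begin{equation}\label{eq:halt}
    a_{\alpha_n}\le C_dA\,2^{-dn}\qquad\text{for all }n.
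  \end{equation}

  First take $a_s=2^{-H(s)}$.
  By \eqref{eq:halt}, $\alpha$ is semi $1$-random.
  In particular it is not eventually constant, so it is the sequence
  identified with $0.\alpha\in\Sh$.
  Every point is $1$-compressible by \eqref{eq:code}, and therefore
  $\dim_{A3}\Sh=1$.

  Next fix $d\in(0,1)$ and a $1$-cover $\{E_j\}$ of $\Sh$ with
  $\sum_j\abs{E_j}^d<\infty$.
  Choose $n_j\in\N$ with $\abs{E_j}\le2^{-n_j}<2\abs{E_j}$.
  The set $E_j$ meets $[0.s,\,0.s+2^{-n_j}]$ for at most three $s$ of length
  $n_j$.
  Put $a_s=2^{-d\abs{s}}$ if $s$ arises in this way for some $j$, and
  $a_s=0$ otherwise.
  The resulting point $0.\alpha$ lies in some $E_j$, so \eqref{eq:halt} with
  $n=n_j$ gives $1\le C_dA\le6C_d\sum_i\abs{E_i}^d$.
  Thus $\Hm^d(\Sh)>0$ for every $d\in(0,1)$.
  As $\Sh\subset[0,1]$, we conclude that $\dim_H\Sh=1$.
\end{proof}

\end{document}
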